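# The Critical Temperature of Gumbel-Softmax Variational Inference for Sparse Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for sparse deep networks is analyzed with Bernoulli gates but computed with their Gumbel-softmax approximation. Bai, Song and Cheng (2020) conjectured that the approximation does not harm convergence. We disprove the conjecture and locate the temperature at which the guarantee is lost. For wide ReLU networks of growing depth $L$, fitted to $n$ observations, the relaxed objective has a sharp transition at
$$\tau_c=\frac{2\log L}{L\log n}.$$
Below $\tau_c$ its minimizers attain the oracle rate. Above $\tau_c$ they interpolate the noise, whatever the regression function. At any fixed temperature, the sparse posterior they define can lose every polynomial rate for a smooth target. The straight-through algorithm also fails. In high-dimensional models with direct input connections, all its rest points are inconsistent unless the prior penalty is inflated by an explicit factor, which is $1+\pi/2$ at temperature $1/2$. Finally, rectifying the gate gives an exactly sparse, reparameterizable method with the oracle rate at every temperature up to one.

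## 1 Introduction

A spike-and-slab prior lets a Bayesian neural network choose its own connections, and variational inference turns this choice into an optimization problem. Bai, Song and Cheng (2020), hereafter BSC, showed that the solution contracts at the rate of the best sparse network, without knowledge of the sparsity level.

The problem that is analyzed, however, differs from the one given to the computer. Bernoulli gates cannot be differentiated, so they are replaced by Gumbel-softmax variables at a temperature $\tau$ (Jang et al., 2017; Maddison et al., 2017). This can be done in two ways. One may minimize the *relaxed objective*, in which soft gates enter the likelihood. Or one may use soft gates in the backward pass only, which is the *straight-through* method implemented by BSC.

BSC observed that the approximation might invalidate their theorem. On the evidence of a linear regression experiment, they conjectured that it does no harm. This conjecture is the link between their theory and their computation, and we examine it in both forms.

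**Related work.** Rates for sparse networks were obtained by Schmidt-Hieber (2020), Polson and Ročková (2018) and Steffen and Trabs (2022). Variational versions are due to Chérief-Abdellatif (2020), BSC, Jantre et al. (2021, 2023) and Ohn and Lin (2024). These theorems concern unrelaxed procedures. For a clipped penalty and for a Gaussian spike, respectively, Ohn and Kim (2020) and Sun et al. (2021) give sufficient conditions under which "inactive" weights are exponentially small in the depth. Our analysis involves the same scale.

Maddison et al. (2017) warn that relaxed samples combined with a discrete KL term need not bound the evidence. Shekhovtsov (2021) computes the bias and variance of both gradient estimators as $\tau\to0$. Straight-through training of quantized networks is studied in arXiv:2612.41547. We know of no earlier contraction theorem, or statistical lower bound, for deep networks with Gumbel-softmax gates. Our rectified gate is a variant of the hard concrete gate of Louizos et al. (2018), so our contribution there is the guarantee.

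**Detailed contributions.**

1. We find the critical temperature of the relaxed objective, including its constant (Theorem 4.2). The transition is from the oracle rate to interpolation of the noise, for every bounded regression function.
2. At fixed temperature, we show that the fitted spike-and-slab posterior can lose every polynomial rate (Theorem 4.3).
3. For the straight-through method we prove lower bounds that hold at every rest point (Theorems 5.1 and 5.2). The first covers the temperature and prior used by BSC and has a sharp constant.
4. We prove the oracle inequality for rectified gates at all temperatures $\tau\le1$ (Theorem 4.1).

None of the negative results uses a computational hardness assumption.

## 2 Preliminaries

**Nonparametric regression.** We observe $Y_k=f_0(X_k)+\epsilon_k$ for $k=1,\dots,n$. The $X_k$ are uniform on $[-1,1]^p$, the $\epsilon_k$ are standard normal, and all are independent. We assume $\|f_0\|_\infty\le F$ for a constant $F$.

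**Deep neural network.** Let $f_\theta$ be a ReLU network with $L$ hidden layers of width $N$. The vector $\theta\in\mathbb R^T$, $T\ge2$, lists its weights and biases, all of which we call edges. Where stated, we allow *direct connections*, meaning an added term $\sum_{j\le p}\theta_jx_j$ with its own edges. Taken alone, this term is the linear model, for which we set $L=0$ and $N=1$.

**Risk.** A distribution $q$ on $\mathbb R^T$ is assessed by its empirical and Hellinger risks,
$$\mathcal R_n(q)=\mathbb E_q\frac1n\sum_{k}(f_\theta-f_0)^2(X_k),\qquad \mathcal R_H(q)=\mathbb E_q\,d^2(P_\theta,P_0),$$
where $d^2(P_\theta,P_0)=\mathbb E_X[1-\exp\{-(f_\theta-f_0)^2(X)/8\}]$.

Vector norms are Euclidean unless marked. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large. "W.h.p." means with probability tending to one.

## 3 Sparse Bayesian deep learning with relaxed gates

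Under the prior $\pi$, the edges are independent with law $\lambda\mathcal N(0,1)+(1-\lambda)\delta_0$. The variational parameter is $\omega=(\mu_i,\sigma_i,\phi_i)_{i\le T}$, with $\sigma_i>0$ and $\phi_i\in[0,1]$.

Put $S(u)=1/(1+e^{-u})$ and $\alpha_i=\operatorname{logit}\phi_i\in[-\infty,\infty]$. Independently, draw $w_i\sim\mathcal N(\mu_i,\sigma_i^2)$ and let $\eta_i$ be $\alpha_i$ plus a standard logistic variable. Set $\theta_i=z_iw_i$, where $z_i$ is one of the following gates.

| Gate | $z_i$ | Law of $\theta$ |
|---|---|---|
| hard | $1(\eta_i>0)$ | $q_\omega$ |
| Gumbel-softmax | $S(\eta_i/\tau)$ | $q^\tau_\omega$ |
| rectified | $(2S(\eta_i/\tau)-1)_+$ | $q^+_\omega$ |

For each gate, the objective is
$$\Omega(\omega)=\mathbb E\,\ell(\theta)+K(\omega),\qquad \ell(\theta)=\tfrac12\sum_k(Y_k-f_\theta(X_k))^2,$$
with the same penalty
$$K(\omega)=\mathrm{KL}(q_\omega\|\pi)=\sum_i\big\{\mathrm{KL}(\mathrm{Bern}(\phi_i)\|\mathrm{Bern}(\lambda))+\phi_i\mathrm{KL}_i\big\},$$
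where $\mathrm{KL}_i=\frac12(\mu_i^2+\sigma_i^2-1)-\log\sigma_i$.

With hard gates, $\Omega$ is the negative ELBO of BSC, up to a constant. With Gumbel-softmax gates it is the relaxed objective. We call $\widehat\omega$ a *$\Delta$-minimizer* if $\Omega(\widehat\omega)\le\inf\Omega+\Delta$.

## 4 Theoretical results

Let $H=(L+1)\log n+\log T$. We use two conditions.

**Condition 4.1.** $\Lambda:=\log(1/(T\lambda))\asymp H$.

**Condition 4.2.** $L\to\infty$, and there are constants $a>1/2$ and $A\ge1$ with $L\le(\log n)^A$, $n^a\le N\le n^A$ and $p\le n^A$.

BSC choose
$$-\log\lambda=\log T+\delta\big[(L+1)\log N+\log(\sqrt n\,p)\big],\qquad\delta>0.\tag{1}$$
This satisfies Condition 4.1 whenever Condition 4.2 holds or $L$ is bounded. Condition 4.2 includes their architecture for Hölder functions, $L\asymp\log n$ and $N\asymp n/\log n$.

For a constant $B\ge1$, define the oracle rate
$$r_n=\min_{1\le s\le n}\Big\{\frac{sH}n+\min_{\|\theta\|_0\le s,\ \|\theta\|_\infty\le B}\|f_\theta-f_0\|_\infty^2\Big\}.$$
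Under Condition 4.2, this is the balance of variational and approximation errors in BSC.

Our first lemma bounds the information carried by a sampled network. Put
$$R=\sqrt n\log n,\qquad h=n^{-2}T^{-3}(2R+2)^{-L}.$$
Let $\theta_i^\circ=\infty$ if $|\theta_i|>R$. Otherwise, let $\theta_i^\circ$ be $\theta_i$ rounded toward zero to a multiple of $h$. Write $Q_\omega$ for the law of $\theta^\circ$.

**Lemma 4.1.** *Assume Condition 4.1 and $0<\tau\le1$. For hard or rectified gates, put $D=0$. For Gumbel-softmax gates, assume also Condition 4.2 and put $D=(n/h)^\tau/L$. There is a probability measure $\nu$, depending on neither $\omega$ nor the data, such that for all $\omega$,*
$$\mathrm{KL}(Q_\omega\|\nu)\le(1-c+CD)\{K(\omega)+1\}+3,\qquad \mathbb E\|\theta\|^2\le C\{K(\omega)+1\}.$$

Thus the penalty pays for all the information when $D\to0$. The next lemma shows that at slightly higher temperatures, nearly closed gates can store the whole sample cheaply.

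**Lemma 4.2.** *Assume Conditions 4.1–4.2 and use Gumbel-softmax gates.*

*(a) If $\tau\ge(1+\zeta)\tau_c$ for a constant $\zeta>0$, then $\inf\Omega=o_P(n)$.*

*(b) If $\tau L\to\infty$, then for each $b>0$, w.h.p. $\inf\Omega\le n^b$.*

The two lemmas lead to the main results.

**Theorem 4.1.** *Assume Condition 4.1, with or without direct connections. Use hard gates, or rectified gates with any $0<\tau\le1$. Then w.h.p. the law $\widehat q$ of $\theta$ at every $\Delta$-minimizer satisfies*
$$\mathcal R_n(\widehat q)+\mathcal R_H(\widehat q)+K(\widehat\omega)/n\le C(r_n+\Delta/n).\tag{2}$$

For hard gates this is a version of the BSC theorem. It provides the benchmark for the lower bounds below.

**Theorem 4.2 (critical temperature).** *Assume Conditions 4.1–4.2 and use Gumbel-softmax gates. Let $\tau_c=2\log L/(L\log n)$ and fix $\zeta>0$.*

*(a) If $\tau\le(1-\zeta)\tau_c$, then w.h.p. every $\Delta$-minimizer satisfies (2) with $\widehat q=q^\tau_{\widehat\omega}$.*

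*(b) If $\tau\ge(1+\zeta)\tau_c$, then every sequence of $o(n)$-minimizers satisfies, in probability,*
$$\mathbb E_{q^\tau_{\widehat\omega}}\frac1n\sum_k(Y_k-f_\theta(X_k))^2\to0,\qquad \mathcal R_n(q^\tau_{\widehat\omega})\to1 .$$

*(c) If in (b) also $\tau\le(1+\frac1{2A})\tau_c$, then for each $b>0$, w.h.p. $\mathcal R_H(q^\tau_{\widehat\omega})\ge n^{-b}$.*

Part (c) shows that polynomial Hellinger rates are lost at the same temperature as empirical consistency.

**Remark.** The formula for $\tau_c$ has a simple explanation. An edge with inclusion probability $\phi$ is charged about $\phi L\log n$. Its soft gate exceeds $n^{-L/2}$ with probability about $\min(1,\phi n^{\tau L/2})$. A chain of $L$ weights slightly smaller than $\sqrt n$ amplifies such a value to order one, at cost $o(n)$. The position of the edge then conveys about $\log n$ nats. Information is therefore underpriced once $n^{\tau L/2}\gg L$.

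After optimizing the relaxed objective, one would usually report the sparse law $q_{\widehat\omega}$. This does not remove the problem.

**Theorem 4.3.** *Assume Conditions 4.1–4.2 and $\tau L\to\infty$, for example $\tau=1/2$. For every $\vartheta>1$ there are signs $s_j$ such that the fixed function*
$$f_0(x)=\sum_{j\ge1}s_jj^{-\vartheta}\cos(\pi jx_1)$$
*has the following property. For each $b>0$, w.h.p. every $n^{o(1)}$-minimizer of the relaxed objective satisfies $\mathcal R_H(q_{\widehat\omega})\ge n^{-b}$.*

**Remark.** Taking $\vartheta$ large gives $f_0$ any prescribed finite smoothness. With the architecture that BSC use for Hölder functions, the exact variational posterior then has risk close to $n^{-1}$. The relaxation degrades this to $n^{-o(1)}$.

## 5 Implementation

We now consider Algorithm 1 of BSC, in the standard straight-through form. The forward pass uses hard gates. The backward pass replaces $\partial z_i/\partial\alpha_i$ by $\tau^{-1}S'(\eta_i/\tau)$. As usual, the derivative of ReLU at zero is taken to be zero.

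A *rest point* is a parameter $\omega$, with all $\phi_i\in(0,1)$, at which the expected update given the data vanishes. Define
$$A_i=\mathbb E[w_i\partial_i\ell\mid z_i=0],\qquad B_i=\mathbb E[w_i\partial_i\ell\mid z_i=1],\qquad \chi(\alpha)=\int_0^\infty S'(u)\frac{S'(\alpha+\tau u)}{S'(\alpha)}\,du .$$
Write $w_i=\mu_i+\sigma_iZ_i$. The updates of $\mu_i$ and $\sigma_i$ vanish exactly when
$$\mathbb E[\partial_i\ell\mid z_i=1]=-\mu_i,\qquad \mathbb E[Z_i\partial_i\ell\mid z_i=1]=\sigma_i^{-1}-\sigma_i.\tag{3}$$
In that case $B_i=1-\mu_i^2-\sigma_i^2$. For the update of $\alpha_i$, split the expectation according to the sign of $\eta_i$ and divide by $S'(\alpha_i)$. This gives
$$\alpha_i=\operatorname{logit}\lambda-\mathrm{KL}_i-\chi(\alpha_i)A_i-\chi(-\alpha_i)B_i.\tag{4}$$

The behavior of nearly closed gates is governed by
$$\kappa(\tau)=2\int_0^\infty S'(u)e^{\tau u}\,du>1 .$$
The substitution $y=e^{u/2}$ gives $\kappa(1/2)=1+\pi/2$. For $\tau\ge1$ we have $\kappa(\tau)=\infty$.

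**Theorem 5.1.** *Fix $\tau,\beta>0$. There are constants $A_0,c>0$ such that the following holds when $n^{A_0}\le p\le\exp(n^{1/4})$.*

*(a) Let the model be linear, or a network of any depth and width with direct connections. If $\beta<\kappa(\tau)$ and $\lambda\ge p^{-\beta}$, then for every $f_0$, w.h.p. every rest point has $\mathcal R_n(q_\omega)\ge c$.*

*(b) Let the model be linear and $f_0=0$. If $\beta>\kappa(\tau)$ and $\lambda\le p^{-\beta}$, then w.h.p. some rest point has $\mathcal R_n(q_\omega)\le2/n$.*

**Remark.** If $(L+1)\log(nN)=o(\log p)$, then (1) gives $\lambda=p^{-1-\delta+o(1)}$. At $\tau=1/2$, part (a) then applies to every $\delta<\pi/2$, including the value $0.1$ used by BSC. In the same setting, for $f_0(x)=x_1$, the exact variational posterior has risk $O(\log p/n)$ by Theorem 4.1.

A second failure needs neither high dimension nor direct connections, and no choice of temperature removes it.

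**Theorem 5.2.** *Let $L=N=p=1$ and $f_0(x)=\frac14(x-\frac12)_+$. W.h.p., for all $\tau>0$ and $\lambda\le1/2$, every rest point has $\mathcal R_H(q_\omega)\ge c/\log n$.*

Here the exact variational posterior with prior (1) has risk $O(\log n/n)$.

Theorem 4.1 suggests using the rectified gate in both passes. Each edge is then nonzero with probability exactly $\phi_i$, and the penalty is unchanged. For fixed noise, $\theta$ is locally Lipschitz in $(\mu,\sigma,\alpha)$, so the ordinary reparameterization gradient applies.

## 6 Conclusion and discussion

The guarantee for sparse variational deep learning does not transfer to either form of the Gumbel-softmax approximation at the usual temperatures. It is recovered by taking the relaxed objective below $\tau_c$, or by rectifying the gates.

Our results are asymptotic. They concern near-minimizers and rest points, and say nothing about early stopping or the time needed to optimize. Theorem 4.2(a) concerns the relaxed law, and we have not determined the behavior of the corresponding hard law when $\tau=O(1/L)$. It also remains open whether Theorem 5.1(a) has an analogue for wide networks without direct connections.

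# Supplementary Document

## A Proofs of theoretical results

### A.1 Technical tools

**Lemma A.1.** *If $\|\theta\|,\|\theta'\|\le R'$ with $R'\ge1$, then*
$$\|f_\theta-f_{\theta'}\|_\infty\le T^2(2R')^L\|\theta-\theta'\|.$$
*Assume also Condition 4.1 and $\|\mu\|\le n^{O(1)}$, and take all $\sigma_i=e^{-C'H}$ with $C'$ a large constant. Then for every fixed $z\in[0,1]^T$ and every $\phi$,*
$$\mathbb E\|f_{z\odot w}-f_{z\odot\mu}\|_\infty^2\le n^{-2},\qquad K(\omega)\le2+\sum_i\phi_i(\mu_i^2+CH),\tag{5}$$
*where $\odot$ is the coordinatewise product.*

*Proof.* The output of layer $l$, augmented by a coordinate equal to one, has norm at most $(2R')^l\sqrt{p+1}$. Changing one layer therefore changes $f_\theta$ by at most $(2R')^L\sqrt{p+1}\,\|\theta-\theta'\|$. Sum over the layers. Direct connections add $\sqrt p\,\|\theta-\theta'\|$.

Let $\sigma$ be the common value of the $\sigma_i$. Apply this bound with $R'=1+\|\mu\|+\sigma\|Z\|$, and use $\mathbb E\|Z\|^{2L+2}\le(3T)^{L+1}$. When $3T\sigma^2\le1$, the mean squared difference is at most $e^{CH}\sigma^2$, with $C$ independent of $C'$. This proves the first part of (5).

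For the second, $\mathrm{KL}_i\le\mu_i^2+C'H$, and each Bernoulli term is at most $\phi_i\log(1/\lambda)+2\lambda$. ∎

We use the Donsker–Varadhan inequality in the usual PAC-Bayesian way (Catoni, 2007):
$$\mathbb E_Q\psi\le\mathrm{KL}(Q\|\nu)+\log\int e^\psi d\nu,\qquad Q(\mathcal A)\log\frac1{\nu(\mathcal A)}\le\mathrm{KL}(Q\|\nu)+\log2.\tag{6}$$
The second inequality follows from the first with $\psi=1_{\mathcal A}\log(1/\nu(\mathcal A))$.

Finally, $S(u)\le e^u$, and $S(\alpha+x)\le e^xS(\alpha)$ for $x\ge0$. A Gumbel-softmax gate therefore satisfies
$$P(z_i\ge t)\le\phi_it^{-\tau}\quad(t>0),\qquad P(z_i<t)\le(2t)^\tau/\phi_i\quad(0<t\le\tfrac12).\tag{7}$$

### A.2 Proof of Lemma 4.1

Put $J_i=\phi_i\log(T\phi_i)-\phi_i+1/T\ge0$, and let
$$J=\sum_iJ_i,\qquad\Phi=\sum_i\phi_i,\qquad M=\sum_i\phi_i\mathrm{KL}_i.$$
Each Bernoulli term in $K$ is at least $\phi_i\log(\phi_i/\lambda)-\phi_i$. Hence
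$$K+1\ge J+\Lambda\Phi+M.\tag{8}$$
All three gates satisfy $\mathbb Ez_i^2\le2\phi_i$; for the soft gate, integrate (7). Also $\mu_i^2+\sigma_i^2\le4\mathrm{KL}_i+2$. These facts and (8) give the bound on $\mathbb E\|\theta\|^2$.

Let $\nu$ be the product measure with marginal
$$(1-T^{-1})\delta_0+(3T)^{-1}(\nu_1+\nu_2+\nu_3),$$
where:

- $\nu_1$ is the law of a rounded standard normal variable;
- $\nu_2$ is uniform on the possible values of $\theta_i^\circ$, of which there are at most $e^{CH}$;
- $\nu_3$ is the equal mixture of $\delta_\infty$ and the law of the rounding of $\pm e^U$, with a fair sign and $U$ uniform on $[\log h,\log R]$.

Split the law of $\theta_i^\circ$ according to the three events below. By the log-sum inequality, its divergence is at most the sum of their contributions.

*The event $\eta_i\le0$, $|\theta_i|<h$.* Here $\theta_i^\circ=0$. Compared with $(1-T^{-1})\delta_0$, this part contributes at most $2/T$.

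*The event $\eta_i>0$.* Given $z_i$, the divergence of $\theta_i$ from $\mathcal N(0,1)$ is at most $\mathrm{KL}_i+\log(1/z_i)$. We claim that $\mathbb E[\log(1/z_i)\mid\eta_i>0]\le C$.

For hard and soft gates, $z_i\ge1/2$. For rectified gates, $z_i=1$ if $\phi_i=1$. Otherwise $z_i\ge\tanh(\eta_i/2)$, and the conditional density of $\eta_i$ is $S'(\eta-\alpha_i)/S(\alpha_i)\le1$. Since $\int_0^\infty\log\coth(\eta/2)\,d\eta<\infty$, the claim follows.

Compare this part with $(\nu_1+\nu_2)/(3T)$. By convexity and data processing, it contributes at most
$$\phi_i\log(3T\phi_i)+\phi_i\min\{\mathrm{KL}_i+C,\ CH\}.$$
For any $c\in(0,1/2)$, use $J\le H\Phi+1$ and bound the minimum by a convex combination. The sum over $i$ is then at most
$$(1-c)(J+M)+(C+cCH)\Phi+1.$$
Choose $c$ so small that $C+cCH\le\Lambda/2$ for large $n$. By (8), the sum is at most $(1-c)(K+1)+1$.

*The event $\eta_i\le0$, $|\theta_i|\ge h$.* This occurs only for soft gates. Let $\rho_i$ be its probability. By (7),
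$$\rho_i\le\phi_i\mathbb E(|w_i|/h)^\tau\le\phi_i(n/h)^\tau(1+\mathbb Ew_i^2/n^2).$$
By (8), $\sum_i\rho_i\le C(n/h)^\tau(K+1)/H$.

Given $w_i$, the map $\eta_i\mapsto\log|\theta_i|$ has derivative at least $1/2$ on $\eta_i\le0$. The density of $\eta_i$ is at most $1/4$, so this part of the law of $\log|\theta_i|$ has density at most $1/2$. The corresponding part of the law of $\theta_i^\circ$ is therefore at most $CH\nu_3$. It contributes at most $\rho_i\log(CTH)\le C\rho_i\log n$.

Since $H\asymp L\log n$, these contributions sum to at most $CD(K+1)$. Adding the three parts proves the lemma. ∎

### A.3 Proof of Lemma 4.2

We construct a parameter $\omega$ with small objective. Call an edge *open* if $\phi_i=1$ and *leaky* if $0<\phi_i<1$. The edges used below are open unless declared leaky, and unused edges have $\phi_i=\mu_i=0$. We take $\sigma_i$ as in Lemma A.1. By (5), it suffices to bound the loss with $w$ replaced by $\mu$.

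**Addresses.** Let $U_1,\dots,U_d$ be integers, with $d$ constant and product $P\le n^{O(1)}$. Put $t=P(x_1+1)/2$. With probability at least $1-2/n$, every observation has $t$ at distance at least $n^{-2}$ from the integers. We work on this event. For such $t$ and any integer $e$,
$$1(t>e)=(n^2(t-e))_+-(n^2(t-e)-1)_+ .$$
One layer computes these units for the multiples $e$ of $P/U_1$, and copies $t$. A second layer computes the indicators of the leading mixed-radix digit of $\lfloor t\rfloor$, together with the remainder.

Repeat this step, copying earlier outputs. After $2d$ layers we have the indicators of all values of all $d$ digits. This uses $O(\sum_lU_l)$ edges, with weights of polynomial size.

**Amplifiers.** Suppose that the first $L_0=O(1)$ layers have weights and biases bounded by $n^C$. Divide the weights of layer $l$ by $n^C$ and its biases by $n^{Cl}$. All these parameters now have modulus at most one. Whatever the gate values, the outputs of layer $L_0$ are multiplied by $n^{-CL_0}$.

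Take a unit in layer $L_0$ whose value before rescaling was $y$. Attach a chain of edges of weight $W$, a fixed positive power of $n$. In the last hidden layer, use $\min(1,u)=u_+-(u-1)_+$ for $u\ge0$. The output unit can then read
$$\min(1,\Gamma y),\qquad\text{where }\log\Gamma=(1+o(1))L\log W .$$
By (5), each chain adds $O(L(W^2+H))$ to $K$.

**Part (a).** We combine row–column memorization (compare Yun et al., 2019) with block coding in the style of Lupanov (1958). Choose $b>0$ so that
$$\tfrac12+2b<\min(a,1),\qquad(1-2b)(1+\zeta)\ge1+\zeta/2 .$$
Let $m=\lceil\log L\rceil$ and $\mathcal Y=m^{-1}\mathbb Z\cap[-m,m]$, and set
$$r=\Big\lfloor\frac{b\log n}{\log|\mathcal Y|}\Big\rfloor,\qquad U=\Big\lceil\sqrt{mn/r}\Big\rceil .$$
Use three digits $(u,v,j)$, with ranges of sizes $U,U,r$ and indicators $I_u,I'_v,I''_j$. They divide the range of $x_1$ into at least $mn$ equal cells.

If a cell contains exactly one observation, label it with the element of $\mathcal Y$ nearest to that response. Label all other cells zero. Let $y_k$ be the label of the cell containing observation $k$. An observation shares its cell with conditional probability at most $1/m$, so $\sum_k(Y_k-y_k)^2=o_P(n)$.

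For fixed $(u,v)$, the labels form a word $s(u,v)\in\mathcal Y^r$. There are at most $n^b$ possible words. Add three layers, copying the $I''_j$ as needed, with units
$$E_{v,s}=\Big(\sum_{u:\,s(u,v)=s}z_{uv}I_u+I'_v-1\Big)_+,$$
$$E'_{s,j}=\Big(\sum_vE_{v,s}+I''_j-1\Big)_+,\qquad E''_y=\sum_{s,j:\,s_j=y}E'_{s,j}.$$
Here $z_{uv}$ is the gate of a leaky edge with $\phi=L^{-1-\zeta/4}$.

All gates lie in $[0,1]$. So at an input with digits $(u,v,j)$, the unit $E''_y$ equals $z_{uv}$ if $y$ is the label of the cell, and zero otherwise. Amplify each $E''_y$ with $W=n^{1/2-b}$ and give it output weight $y$. The prediction at $X_k$ is then $y_k\min(1,\Gamma z_{uv})$.

By the choice of $b$, we have $\tau\log(\Gamma/2)\ge(1+\zeta/2-o(1))\log L$. Hence (7) gives
$$P(\Gamma z_{uv}<1)\le L^{-\zeta/4+o(1)}\to0 .$$
Since $|y_k|\le|Y_k|+1$, the expected loss is $o_P(n)$.

The width used is $n^{1/2+b+o(1)}\le N$. By (5), the open edges contribute at most $n^{1/2+b+o(1)}+n^{1-2b+o(1)}=o(n)$ to $K$. The $U^2$ leaky edges contribute at most
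$$CU^2\phi H\le Cn\,(m\log m)\,L^{-\zeta/4}=o(n).$$
This proves (a).

**Part (b).** We store the responses in Bloom filters (Bloom, 1970) built from leaky edges. Fix $b>0$ with $1/2+2b<a$. Choose an integer $e$ with $1/2+b\le eb\le1/2+2b$, and put $U=\lceil n^b\rceil^e$ and $r=\lceil2/b\rceil$.

Extract $2er$ digits in base $\lceil n^b\rceil$, using $O(n^b)$ open edges. Group them into addresses $u_l(x),v_l(x)$, $l\le r$. For uniform $x$, these addresses are independent and uniform on $U$ values.

The probability that a given observation shares its pair $(u_l,v_l)$ with another observation for every $l$ is at most $(n/U^2)^r\le n^{-4}$. Thus w.h.p. each observation has an unshared pair for some $l$. Also $\max_k|Y_k|\le\log n$ w.h.p.

Write $\lfloor n(Y_k+\log n)\rfloor$ in binary, with $O(\log n)$ bits. Let $\mathcal E_{j,l}$ be the set of pairs $(u_l,v_l)(X_k)$ over observations whose $j$th bit is one. At every observation, the $j$th bit equals
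$$\bigwedge_{l\le r}\ \bigvee_v\Big[1(v_l(x)=v)\wedge\bigvee_{u:\,(u,v)\in\mathcal E_{j,l}}1(u_l(x)=u)\Big].$$
Each address indicator is a conjunction of digit indicators. So all bits are computed by a monotone circuit of constant depth and width $O(U\log n)=o(N)$. Each AND, OR or copy can be written as two layers of NOR operations.

Implement this NOR circuit with leaky edges having $\phi=1/T$. Put $t_0=\frac12(nT)^{-2/\tau}$. By (7) and a union bound, all their gates lie in $[t_0,1]$ with probability at least $1-n^{-2}$.

At level $l$ of the circuit, represent false by zero and true by any value in $[t_0^{2l},1]$. On the event just described, the unit
$$\Big(t_0^{2l+1}z_0-\sum_iz_iy_i\Big)_+,$$
where $z_0$ is the gate of its bias, represents the NOR of the inputs $y_i$ at level $l+1$.

Amplify the output bits with $W=n^b$. Since $\tau L\to\infty$, we have $\log(1/t_0)=o(L\log n)$, so the amplifiers return the bits exactly. Output weights $2^j/n$ and bias $-\log n$ then reproduce every $Y_k$ within $1/n$. For all gate values the output is $O(\log n)$. The expected loss is therefore $O(1)$.

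By (5), the leaky edges together cost $O(H)$ and the open edges cost $n^{2b+o(1)}$. As $b$ may be arbitrarily small, (b) follows. ∎

### A.4 Proofs of Theorems 4.1–4.3

Under Condition 4.2, $\log(n/h)=(\frac12+o(1))L\log n$. For soft gates this gives
$$D=L^{(1+o(1))\tau/\tau_c-1}.\tag{9}$$
Let $\mathcal G=\{\theta^\circ:\|\theta^\circ\|\le R\}$. If $\theta^\circ\notin\mathcal G$, then $\|\theta\|>R$. For $\tau\le1$, Lemmas A.1 and 4.1 therefore give
$$\|f_\theta-f_{\theta^\circ}\|_\infty\le n^{-2}\ \text{ on }\mathcal G,\qquad Q_\omega(\mathcal G^c)\le\frac{C(K+1)}{n\log^2n}.\tag{10}$$

**Proof of Theorems 4.1 and 4.2(a).** In both cases $D\to0$. After decreasing $c$,
$$\mathrm{KL}(Q_\omega\|\nu)\le(1-c)(K+1)+3.$$
Put $t=1-c/2$, and let $g_\theta\in\mathbb R^n$ have entries $(f_\theta-f_0)(X_k)$. Then
$$\ell(\theta)-\tfrac12\|\epsilon\|^2=\tfrac c4\|g_\theta\|^2+\Psi(\theta),\qquad\Psi(\theta)=\tfrac t2\|g_\theta\|^2-\langle\epsilon,g_\theta\rangle .$$

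Let $\psi=-t\Psi(\theta^\circ)$ on $\mathcal G$ and $\psi=0$ elsewhere. Then $\mathbb E_\epsilon e^\psi=1$, so w.h.p. $\int e^\psi d\nu\le n$. Also $\|\epsilon\|^2\le2n$ w.h.p. On this event $\Psi\ge-2n$ everywhere, and by (10),
$$\Psi(\theta)\ge\Psi(\theta^\circ)-\|g_\theta\|^2/n-1\quad\text{on }\mathcal G.$$
Now (6) and (10) give, simultaneously for all $\omega$,
$$\mathbb E\Psi\ge-(1-c/2+o(1))K-\mathbb E\|g_\theta\|^2/n-C\log n .$$
Consequently,
$$\Omega(\omega)-\tfrac12\|\epsilon\|^2\ge\tfrac c8\big\{\mathbb E\|g_\theta\|^2+K(\omega)\big\}-C\log n.\tag{11}$$

Let $\theta^*$ attain $r_n$. Take $\mu=\theta^*$, $\phi_i=1(\theta_i^*\ne0)$, and $\sigma_i$ as in Lemma A.1. All three gates coincide at this parameter, which does not depend on the data. By (5), both $\mathbb E\|g_\theta\|^2$ and $K$ are at most $Cnr_n$. W.h.p., $-\langle\epsilon,\mathbb Eg_\theta\rangle\le\frac12\|\mathbb Eg_\theta\|^2+\log n$. Thus
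$$\inf\Omega-\tfrac12\|\epsilon\|^2\le Cnr_n.$$
Together with (11), this bounds $\mathcal R_n$ and $K$ as in (2).

For the Hellinger risk, put $u_\theta=\min\{1,(f_\theta-f_0)^2\}$, so that $d^2\le\mathbb E_Xu_\theta$. Let
$$\psi'=\tfrac n2\mathbb E_Xu_{\theta^\circ}-\sum_ku_{\theta^\circ}(X_k)\ \text{ on }\mathcal G,\qquad\psi'=0\ \text{ elsewhere}.$$
Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb Ee^{\psi'}\le1$. Applying (6) and (10) again gives, w.h.p. for all $\omega$,
$$n\mathcal R_H\le C(n\mathcal R_n+K+\log n).$$
This completes the proof of (2). ∎

**Proof of Theorem 4.2(b).** Both terms of $\Omega$ are nonnegative. Lemma 4.2(a) therefore gives $\mathbb E\|g_\theta-\epsilon\|^2=o_P(n)$ and $K(\widehat\omega)=o_P(n)$. Since $\|\epsilon\|^2/n\to1$, the claim follows. ∎

**Proof of Theorem 4.2(c).** By (9), $D\le(\log n)^{1/2+o(1)}$. Lemma 4.1 and the preceding proof give $\mathrm{KL}(Q_{\widehat\omega}\|\nu)=o_P(n\log n)$.

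Let $\mathcal A$ consist of those $\theta^\circ\in\mathcal G$ for which the set $\{x:|f_{\theta^\circ}-f_0|(x)>1/4\}$ has probability at most $n^{-b/2}$ and yet contains at least half of the $X_k$. Then $\mathbb E\nu(\mathcal A)\le2^nn^{-bn/4}$, so w.h.p. $\nu(\mathcal A)\le n^{-bn/5}$.

Suppose that $\mathcal R_H(q^\tau_{\widehat\omega})<n^{-b}$. By Markov's inequality and (10), the first requirement in the definition of $\mathcal A$ holds with $Q_{\widehat\omega}$-probability $1-o_P(1)$. So does the second, by part (b) and the fact that $P(|\epsilon_1|>1/2)>0.6$.

Thus, outside an event of vanishing probability, $Q_{\widehat\omega}(\mathcal A)\ge1/2$. Then (6) gives $\mathrm{KL}(Q_{\widehat\omega}\|\nu)\ge cn\log n$, a contradiction. ∎

**Proof of Theorem 4.3.** Choose the signs independently and uniformly. Two sign sequences that differ among their first $m$ entries give functions at $L_2$ distance at least $m^{-\vartheta}$. These functions are uniformly bounded, so their Hellinger distance is at least $2cm^{-\vartheta}$.

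Let $\mathcal B=\{\theta:d(P_\theta,P_0)<cm^{-\vartheta}\}$. By the triangle inequality, any fixed $\theta$ lies in $\mathcal B$ with probability at most $2^{-m}$. Hence $\mathbb E\pi(\mathcal B)\le2^{-m}$.

Take $m=\lceil n^{2b}\rceil$. By Markov's inequality and the Borel–Cantelli lemma, almost every sign sequence has $\pi(\mathcal B)\le2^{-m/2}$ eventually, for every rational $b>0$. Fix such a sequence.

By Lemma 4.2(b), w.h.p. $\mathrm{KL}(q_{\widehat\omega}\|\pi)=K(\widehat\omega)\le2n^b$. Then (6) gives $q_{\widehat\omega}(\mathcal B)=o(1)$. Hence $\mathcal R_H(q_{\widehat\omega})\ge cn^{-4b\vartheta}$. As $b$ may be arbitrarily small, the theorem follows. ∎

### A.5 Proof of Theorem 5.1

The function $S'$ decreases on $[0,\infty)$ and satisfies $S'(\alpha+x)\le e^{|x|}S'(\alpha)$. Together with Fatou's lemma, this gives
$$0\le\chi\le\kappa/2,\qquad\chi(\alpha)\le\tfrac12\ \text{ for }\alpha\ge0,\qquad\chi(\alpha)\to\kappa/2\ \text{ as }\alpha\to-\infty.\tag{12}$$

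Let $V_j\in\mathbb R^n$ be the $j$th column of the design, and put $v_j=\|V_j\|^2$. By Hoeffding's inequality, w.h.p. $v_j=(1+o(1))n/3$ uniformly in $j$. For the direct edge $j$, define
$$t_j=\langle V_j,Y-\mathbb Ef_\theta(X)\rangle+v_j\phi_j\mu_j,\qquad G_j=t_j^2/(v_j+1).$$
Then $\mathbb E[\partial_j\ell\mid\theta_j]=v_j\theta_j-t_j$. Equations (3) and (4) become
$$\mu_j=\frac{t_j}{v_j+1},\qquad\sigma_j^2=\frac1{v_j+1},$$
$$\alpha_j=\operatorname{logit}\lambda-\mathrm{KL}_j+\chi(\alpha_j)G_j-\chi(-\alpha_j)B_j.\tag{13}$$
In particular,
$$|t_j|\ge|\langle V_j,Y-\mathbb Ef_\theta(X)\rangle|,\qquad B_j\le1,\qquad \mathrm{KL}_j\le CG_j/n+\log n.$$

**Part (a).** Choose $\beta'\in(\beta,\kappa)$ and $\zeta\in(0,1)$ with $(1-\zeta)\beta'>\beta$. By (12), there is $\alpha_0>0$ such that $\chi\ge\beta'/2$ on $(-\infty,-\alpha_0]$.

If $\alpha_j\le-\alpha_0$ and $G_j\ge2(1-\zeta)\log p$, the right side of (13) is positive for $A_0$ large enough. This is impossible. Hence at every rest point,
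$$G_j\ge2(1-\zeta)\log p\quad\Longrightarrow\quad\phi_j\ge S(-\alpha_0).\tag{14}$$

We use two standard facts.

- Suppose that a sum of independent centered variables has variance $s^2$ and terms bounded by $bs$. If $x\to\infty$ and $bx\to0$, the sum exceeds $xs$ with probability at least $e^{-(1+o(1))x^2/2}$ (Kolmogorov's bound; Stout, 1974, Theorem 5.2.2).
- An $n\times n$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C(\sqrt n+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5).

Condition on $\epsilon$, which w.h.p. satisfies $\|\epsilon\|^2\sim n$ and $\|\epsilon\|_\infty\le\log n$. By the first fact, the independent events
$$\langle V_j,\epsilon\rangle^2\ge2(1-\zeta/2)(n/3)\log p$$
each have probability at least $p^{-1+\zeta/4}$. For $A_0$ large, w.h.p. they hold on a set $\mathcal J$ of $n$ indices. Apply the second fact with a union bound over all sets of $n$ columns. W.h.p.,
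$$\sum_{j\in\mathcal J}\langle V_j,e\rangle^2\le Cn\log p\,\|e\|^2\quad\text{for every }e\in\mathbb R^n.$$

At a rest point, take $e=\mathbb Ef_\theta(X)-f_0(X)$, and let $c_1>0$ be a small constant. If $\|e\|^2>c_1n$, then $\mathcal R_n>c_1$.

Otherwise, at least $n/2$ indices in $\mathcal J$ have $\langle V_j,e\rangle^2\le2Cc_1n\log p$. Since $Y-\mathbb Ef_\theta(X)=\epsilon-e$, these indices satisfy the premise of (14) when $c_1$ is small. The direct edges are independent of each other and of the rest of the network, so
$$n\mathcal R_n\ge\sum_jv_j\operatorname{Var}(\theta_j)\ge\sum_j\frac{v_j\phi_j}{v_j+1}\ge\frac n4S(-\alpha_0).$$

**Part (b).** The variables $\xi_j=\langle V_j,\epsilon\rangle/\sqrt{v_j}$ are standard normal. Fix $\beta'\in(\kappa,\beta)$. W.h.p.,
$$\max_j\xi_j^2\le4\log p,\qquad\sum_je^{\kappa\xi_j^2/2}\le p^{\beta'}.$$
For the second bound, take $s<1$ close to one, bound the sum by $(\sum_je^{s\xi_j^2/2})^{\kappa/s}$, and apply Markov's inequality.

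Consider the compact convex set of pairs $(m,\alpha)\in\mathbb R^p\times\mathbb R^p$ with
$$\|m\|_1\le1/n,\qquad-\log n-\kappa\le\alpha_j-\operatorname{logit}\lambda\le\kappa(\xi_j^2+1)/2 .$$
On this set define $t_j=\langle V_j,\epsilon-\sum_{l\ne j}m_lV_l\rangle$. Obtain $\mu_j,\sigma_j,G_j,\mathrm{KL}_j$ from the formulas above, and put $B_j=1-\mu_j^2-\sigma_j^2$. Map $m_j$ to $S(\alpha_j)\mu_j$, and map $\alpha_j$ to the right side of (13).

Since $|t_j-\langle V_j,\epsilon\rangle|\le1$, we have $G_j\le\xi_j^2+1$, $\mu_j^2+\sigma_j^2\le1$ and $\mathrm{KL}_j\le\log n$. Moreover, for $A_0$ large,
$$\sum_jS(\alpha_j)\le Cp^{\beta'-\beta}\le1/n.$$
By these bounds and (12), the continuous map preserves the set. Brouwer's theorem gives a fixed point, which is a rest point. Its risk is at most $\|m\|_1^2+\sum_j\phi_j(\mu_j^2+\sigma_j^2)\le2/n$. ∎

### A.6 Proof of Theorem 5.2

Write $f_\theta(x)=\theta_3(\theta_1x+\theta_2)_++\theta_4$. W.h.p. $\|Y\|^2\le4n$. If the claim fails on this event, there is a sequence of such data sets, hyperparameters and rest points with $n\to\infty$ and $\mathcal R_H=o(1/\log n)$. We derive a contradiction.

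**Location of the rest point.** Each of $[-1,1/2]$ and $[1/2,1]$ contains an interval of length $1/4$ on which $f_\theta$ is affine. An affine function with coefficient norm $s$ exceeds $cs$ in modulus on half of such an interval. So if $d(P_\theta,P_0)\le u$ with $u$ small, the two affine pieces have coefficients within $O(u)$ of those of $0$ and $(x-1/2)/4$. This means
$$\theta_1>0,\qquad\theta_1\theta_3=\tfrac14+O(u),\qquad\theta_2\theta_3=-\tfrac18+O(u).$$

By Markov's inequality, these relations hold with $q_\omega$-probability tending to one for some $u=o(1/\sqrt{\log n})$. In particular $\phi_1,\phi_2,\phi_3\to1$.

Now resample one coordinate $i\le3$ independently. The relations hold for both samples, so the ratio of the two copies of $\theta_i$ is $1+O(u)$ with probability tending to one. For Gaussian slabs, this forces $\sigma_i=O(u|\mu_i|)$. Therefore
$$\mu_1>0,\qquad\mu_1\mu_3\to1/4,\qquad\mu_2/\mu_1\to-1/2.$$

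**Scale of the weights.** Homogeneity gives $\theta_1\partial_1\ell+\theta_2\partial_2\ell=\theta_3\partial_3\ell$. Taking expectations,
$$\phi_1B_1+\phi_2B_2=\phi_3B_3.$$
By (3), with $m=\mu_1^2$, this reads
$$1-\frac{5m}4+\frac1{16m}=o(1+m+m^{-1}).$$
Hence $m\to(4+\sqrt{21})/10<1$, and $B_1>0$ eventually. All of $\mu_i,\sigma_i$ for $i\le3$ are bounded. For the output bias, (3) gives
$$\sigma_4^2=\frac1{n+1},\qquad\mu_4=\frac1{n+1}\sum_k\big\{Y_k-\mathbb E\,\theta_3(\theta_1X_k+\theta_2)_+\big\}=O(1).$$

**The first gate.** When $z_1=0$, the derivative $\partial_1\ell$ vanishes unless $\theta_2>0$. By the Cauchy–Schwarz inequality,
$$|A_1|\le Cn\,P(\theta_2>0)^{1/2}\le Cne^{-c/u^2}\to0 .$$
Since $\phi_1\to1$, we have $\alpha_1\to\infty$, and so $\chi(\alpha_1)\le1/2$ by (12). But $\operatorname{logit}\lambda\le0$, $\mathrm{KL}_1\ge0$ and $B_1>0$. Equation (4) then gives $\alpha_1\le|A_1|/2\to0$, a contradiction. ∎
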